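# The Affine-Invariant Approach to Linear Programming beyond Deformed Products

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bárász and Vempala showed that the fibre $V$ of a deformed product costs their Algorithm AFFINE at most $h(V)$ phases, where $h(V)$ is the length of a longest monotone path in $V$. We fix one choice that the algorithm leaves open. For generic objectives, we then replace $h(V)$ by a polynomial in $\dim V$ and in condition numbers determined by the constraint matrix and normal fan of $V$. In particular, we attach to each combinatorial $d$-cube an affine invariant $\gamma$, which vanishes on iterated deformed products of segments, and obtain a bound of $d+d^2(1-\gamma)^{-2}\ln\frac{d}{1-\gamma}$ phases whenever $\gamma<1$. The threshold $1$ is sharp: for every $\delta>0$ there are cubes with $\gamma\le1+\delta$ on which every realization of AFFINE needs $2^{\Omega(d)}$ phases.

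**Keywords:** Linear Programming, Affine-invariant Algorithms, Deformed Products, Combinatorial Cubes, Lower Bounds

## 1 Introduction

Whether the linear program

$$\max\ c\cdot x\quad\text{s.t.}\quad a_j\cdot x\le b_j\quad(j=1,\dots,m),\qquad x\in\mathbb R^d,$$

can be solved with $\mathrm{poly}(m,d)$ arithmetic operations was open for decades. Li, Tang and Fang [LTF26] describe an affirmative answer given by OpenAI in 2026, and improve its cost to $O(dm^2+m^{50})$. These algorithms are intricate, and the power of simple geometric methods remains a separate question.

One such method is Algorithm AFFINE of Bárász and Vempala [BV10]. It travels from vertex to vertex in *phases*, each of which cuts through the face spanned by the improving edges. Write $f$ for the worst-case number of phases. Their main theorem says that a deformed product $Q$ [AZ99] with base $P$ and fibre $V$ satisfies

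$$f(Q)\le h(V)+f(P),$$

where $h(V)$ is the length of a longest monotone edge path in $V$. Applied recursively, this handles the Klee–Minty cube [KM72] and its relatives. However, $h(V)$ can be exponential, and the recursion needs an exactly block-triangular constraint matrix. They discuss small perturbations informally, ask for an analysis of all combinatorial cubes, and give a heuristic argument that AFFINE may be polynomial in general. We know of no later analysis of the algorithm.

Our first contribution (Theorem 1) replaces $h(V)$ by a bound that does not involve paths. It assumes a generic objective and a specific rule for choosing which inequality to drop, a choice that [BV10] leaves free. The direction subroutine is arbitrary. For a cube $V$, the bound is polynomial in $\dim V$ and in the ratio $\kappa$ of largest to smallest positive vertex slack. This ratio may be measured in *any polytope with the normal fan of $V$*, which the algorithm need not know. For an arbitrary simple fibre there is one further factor, the circuit imbalance of its constraint matrix.

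For cubes this gives a concrete criterion. The *gain* $\gamma$ of a cube is the spectral radius of a matrix recording how strongly each coordinate deforms the range of the others. Iterated deformed products of segments have gain $0$. We get a polynomial bound on all $d$-cubes of gain at most $1-1/\mathrm{poly}(d)$ (Corollary 1). On some of them the bound falls from $2^d-1$ to $O(d^2\log d)$.

Our second contribution (Theorem 2) shows where such extensions must stop. There are cubes of gain at most $1+\delta$ and polynomial bit size on which AFFINE takes $2^{\Omega(d)}$ phases, whatever subroutine and drop rule it uses. This answers the question about cubes and shows that AFFINE is not even weakly polynomial. The construction also shows that polynomial dependence on $\kappa$ is unavoidable.

Several ideas come from earlier work.

- The slack ratio, and the passage from a shrinking gap to a permanently active inequality, are due to Ye [Ye11] and Kitahara and Mizuno [KM13]. They measure progress in the input polytope. Our task is to show progress in a different polytope, although the steps of AFFINE depend on the right-hand side.
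- The right-hand side in Lemma 4 is a classical vector from the theory of complementarity problems with H-matrices [PC85].
- Our counter adapts Friedmann's device of a profitable cycle that is kept from closing by continual distraction [Fri11], which Fearnley transferred to Markov decision processes [Fea10]. See [ZY26] for recent lower bounds for policy iteration, and [FS15] for simulating circuits by improving switches.
- Schurr and Szabó [SS05] proved lower bounds for jumping across the improving face in *abstract* cubes.

The new feature of our counter is that every improving face on its path is an exact parallelepiped. This makes all choices inside a phase irrelevant.

## 2 Algorithm AFFINE

All polytopes are simple and given by irredundant inequalities. An objective is *generic* if it is constant on no edge.

> **One phase of AFFINE, from a non-optimal vertex $z$**
>
> 1. Let $H$ index the inequalities active at $z$. Let $T\subseteq H$ consist of those whose release gives an improving edge, and let $S=H\setminus T$.
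> 2. While $T\neq\emptyset$:
>    - (a) (Rays) For $t\in T$ take $v_t\ne0$ with $a_h\cdot v_t=0$ for $h\in H\setminus\{t\}$ and $c\cdot v_t\ge0$.
>    - (b) (Move) Add a nonnegative combination of the rays to $z$. The new point must be feasible and have an active inequality $s$ with $a_s\cdot v_t>0$ for some $t\in T$. We say that $s$ *enters*.
>    - (c) (Drop) Call $t\in T$ *eligible* if $a_s\cdot v_t\neq0$. Remove one eligible index from $T$, add $s$ to $S$, and set $H=S\cup T$.

The subroutines of [BV10] scale each ray to reach the boundary. CENTROID takes their sum and RANDOM takes a random convex combination. Both then follow that direction until blocked. Step (b) covers these and every other subroutine. It also permits the zero-length steps needed when several inequalities become active together.

Eligibility says exactly that the updated $H$ is again a basis. An entering index is never already in $S$, and members of $S$ stay active until the phase ends. If the entering index $s$ belongs to $T$, then $s$ is the only eligible index and $a_s\cdot v_s>0$.

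Fix CENTROID or RANDOM. We write $f(P)$ for the supremum of the (expected) number of phases over generic objectives, starting vertices, and any choices left open.

## 3 Preliminaries

Two polytopes $\{Bx\le b\}$ and $\{Bx\le b'\}$ are *normally equivalent* if the same sets of inequalities are active at their vertices. Corresponding edges are parallel, and an objective orients them alike.

Let $P=\{y\in\mathbb R^k:Ay\le a\}$ and $V=\{x\in\mathbb R^\ell:Bx\le b\}$. A *deformed product* with base $P$ and fibre $V$ is a polytope

$$Q=\{(y,x):Ay\le a,\ Bx\le b+Fy\}$$

such that $V_y=\{x:Bx\le b+Fy\}$ is normally equivalent to $V$ for all $y\in P$. The products in [AZ99, BV10] have $\operatorname{rank}F\le1$. Vertices of $Q$ correspond to pairs consisting of a vertex of $P$ and a vertex of $V$. We speak of *base* and *fibre* inequalities, and write $c=(c_P,c_V)$.

The system $Bx\le b$ is *$\kappa$-balanced* if some normally equivalent $V'=\{Bx\le b'\}$ has all its positive vertex slacks in $[1,\kappa]$. Let $\kappa(V)$ be the infimum of such $\kappa$ over all positive scalings of the rows.

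The *circuit imbalance* $\chi(B)\ge1$ is the largest absolute value of a coefficient that occurs when a row of $B$ is expanded in a basis of rows (see [DHNV20]). It equals $1$ if $B$ is totally unimodular.

The facets of a combinatorial $d$-cube form $d$ pairs of opposite, disjoint facets, which we call *partners*. Choose a vertex as origin and use the slacks of its facets as coordinates. The partner of $x_j\ge0$ cuts the positive $j$-th axis, so the cube takes the form

$$0\le x_j\le C_j(x):=\beta_j+\sum_iE_{ij}x_i\qquad(j=1,\dots,d),\tag{1}$$

with $\beta>0$ and $E_{jj}=0$. Rescaling the coordinates conjugates $E$ by a diagonal matrix.

The *gain* $\gamma$ of the cube is the spectral radius of $|E|=(|E_{ij}|)$, minimized over the choice of origin. It is an affine invariant. For an iterated deformed product of segments, $E$ is strictly triangular and $\gamma=0$.

**Lemma 1.** *Suppose that $\beta>0$, that the set defined by (1) is bounded, and that every $C_j$ is positive on it. Then it is a combinatorial cube, and the two inequalities for each $j$ are partners.*

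*Proof.* The two inequalities for $j$ are never active together, so each vertex has exactly one active inequality from each pair. The origin is a vertex. Releasing an inequality at a vertex gives a bounded edge, whose other end must activate the other member of that pair. Hence all $2^d$ choices are vertices. □

## 4 Analysis

### 4.1 Deformed products

We consider two rules for step (c). They apply when a fibre inequality $s$ enters. When a base inequality enters, the choice stays arbitrary.

**Partner rule** (for a cube $V$). Drop the member of $T$ that belongs to the same pair as $s$.

**Least-price rule** (for any $V$). At the start of the phase write $c_V=-\sum_tp_tB_t$, summing over the active fibre inequalities. Drop an eligible fibre index of least *price* $p_t$.

Both rules are affine-invariant. The first is also independent of row scaling.

**Theorem 1.** *Let $Q$ be a deformed product with base $P$ and $\ell$-dimensional fibre $V=\{Bx\le b\}$. Suppose that this system is $\kappa$-balanced and the objective is generic. Assume one of the following.*

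*(a) $V$ is a combinatorial cube and the partner rule is used. Put $\theta=1+\ell(\kappa-1)$.*

*(b) $V$ is arbitrary and the least-price rule is used. Put $\theta=\ell^2\chi(B)$.*

*Then, for every subroutine, within $\ell(1+\kappa\theta\ln(\ell\kappa))$ phases the run reaches a face affinely isomorphic to $P$ and continues as a run on $P$. In particular,*

$$f(Q)\le\ell\bigl(1+\kappa\theta\ln(\ell\kappa)\bigr)+f(P).$$

In case (a) we may take $\kappa=\kappa(V)$, by rescaling rows and passing to the limit. The bound $h(V)+f(P)$ of [BV10] remains available under these rules. Taking $P$ to be a point gives a bound for $V$ itself.

The following consequence is proved in Section 4.2.

**Corollary 1.** *Suppose that the fibre $V$ is a combinatorial $\ell$-cube of gain $\gamma<1$ and the partner rule is used. Then*

$$f(Q)\le\ell+\frac{\ell^2}{(1-\gamma)^2}\ln\frac{\ell}{1-\gamma}+f(P).$$

*If $\gamma=0$, then $f(Q)\le\ell+f(P)$.*

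We need two lemmas. Write $H_V$ for the set of fibre indices in $H$.

**Lemma 2.** *Both rules are well defined, and under either rule $H_V$ always indexes a basis of rows of $B$. Suppose a fibre index $s$ enters while it is in $T$. Let $e$ satisfy $B_se=-1$ and $B_he=0$ for $h\in H_V\setminus\{s\}$. Then $c_V\cdot e\le0$.*

*Proof.* Suppose that $H$ consists of a basis of $A$ and a basis of $B$, as it does initially. The ray of a fibre index then has the form $(0,x)$. So an entering base index replaces a base index. If a fibre index $s$ enters, the eligible fibre indices are the members of $T$ that occur in the expansion of $B_s$ in the basis $H_V$.

The index $s$ and the fibre members of $S$ are active at a common point of a simple polytope $V_y$. Their rows are therefore independent, and an eligible fibre index exists.

Under the partner rule, $H_V$ inductively has one member of each pair. The member from the pair of $s$ is not in $S$, because $s\notin S$ and partners are disjoint. Exchanging it for $s$ gives a vertex basis of $V$, so it is eligible.

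Finally, if $s\in T$ enters, then $a_s\cdot v_s>0$. Thus $v_s$ is a positive multiple of $(0,-e)$, and $c\cdot v_s\ge0$ gives the claim. □

Fix a polytope $V'$ witnessing $\kappa$-balance, with slacks $\sigma_t$, and put $\Phi(x)=c_V\cdot x$. Consider one phase, and let $z'$ be the vertex of $V'$ corresponding to its starting vertex. The definition of the prices gives

$$\Phi(x)-\Phi(z')=\sum_tp_t\,\sigma_t(x),\tag{2}$$

where $t$ ranges over the initial $H_V$.

Let $I$ be the set of fibre indices initially in $T$. These are exactly the ones with positive price. Let $O\subseteq I$ consist of those that are inactive at the end of the phase. Write $p(X)=\sum_{t\in X}p_t$.

**Lemma 3.** *In both cases of Theorem 1, $p(I)\le\theta\,p(O)$.*

*Proof.* (a) Each pair is handled at most once in the phase. So at every moment $H_V$ is the basis of a vertex $u$ of $V'$, obtained from $z'$ by replacing some set $O'\subseteq O$ with its partners.

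Let $t\in I\setminus O$. At some moment $t$ enters while it is in $T$. Take $u$ and $O'$ at that moment, and let $u^+$ be the neighbour of $u$ obtained by releasing $t$. Lemma 2 gives $\Phi(u^+)\le\Phi(u)$. By (2),

$$p(O')+p_t\le\Phi(u^+)-\Phi(z')\le\Phi(u)-\Phi(z')\le\kappa\,p(O').$$

Hence $p_t\le(\kappa-1)p(O)$. Summing over $t\in I\setminus O$ proves the claim.

(b) Let $\mu$ be the largest price in $O$, with $\mu=0$ if $O$ is empty. Let $L=\{t\in I:p_t>\mu\}$. If $L$ is empty, then $p(I)\le\ell\mu$ and we are done. Assume it is not. All members of $L$ are active at the end of the phase.

We claim that $L\subseteq H$ throughout. Otherwise, consider the first time a member of $L$ is dropped for a different index $s$. Then $s\notin H$, and by the rule every eligible fibre index lies in $L$. So $B_s$ is a combination of the rows indexed by $(S\cap H_V)\cup L$, a set that does not contain $s$. All of these inequalities, and $s$, are active at the final vertex. This contradicts simplicity.

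Each $t\in L$ must therefore leave $T$ by entering. At that moment take $e$ as in Lemma 2. The initial fibre indices that are no longer in $H$ form a set $X\subseteq I\setminus L$, and $|B_he|\le\chi(B)$ for all $h$. Thus

$$0\ge c_V\cdot e=p_t-\sum_{h\in X}p_hB_he\ge p_t-\ell\chi(B)\mu.$$

Every price in $I$ is consequently at most $\ell\chi(B)\mu$, and $\mu\le p(O)$. □

*Proof (of Theorem 1).* Let $z^*$ maximize $\Phi$ on $V'$, and put $\Delta(x)=\Phi(z^*)-\Phi(x)$. By (2), $\Delta(z')\le\kappa\,p(I)$. The initial fibre indices outside $I$ stay active, so (2) also shows that the phase raises $\Phi$ by at least $p(O)$. By Lemma 3, each phase multiplies $\Delta$ by at most $1-1/(\kappa\theta)$.

Let $H^*$ be the basis of $z^*$. Then $\Delta(x)=\sum_{s\in H^*}\lambda_s\sigma_s(x)$ with all $\lambda_s>0$. Suppose the current gap is $\Delta_0>0$. Some $s\in H^*$ contributes at least $\Delta_0/\ell$ to it. This $s$ is currently inactive, and $\lambda_s\ge\Delta_0/(\ell\kappa)$.

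After $\lfloor\kappa\theta\ln(\ell\kappa)\rfloor+1$ phases the gap is below $\Delta_0/(\ell\kappa)$. Every vertex at which $s$ is inactive has gap at least $\lambda_s$. So $s$ is active at all later vertices. After at most $\ell$ such stages, all of $H^*$ is active.

From then on, every phase starts with $H^*\subseteq S$. The face on which $H^*$ is active is the graph of an affine function over $P$, and no other fibre inequality is active on it. Projection to $P$ therefore turns the rest of the run into a run on $P$ with the induced objective. □

### 4.2 Cubes of gain below one

**Lemma 4.** *A combinatorial cube $V$ of gain $\gamma<1$ has $\kappa(V)\le1/(1-\gamma)$.*

*Proof.* Write $V$ in the form (1), with $|E|$ of spectral radius $\gamma$, and fix $g\in(\gamma,1)$. The vector $w=(gI-|E|^{\mathsf T})^{-1}\mathbf 1$ is positive and satisfies $\sum_i|E_{ij}|w_i\le gw_j$. Let $E^+_{ij}=\max(E_{ij},0)$. Define $V'$ and $C'_j$ by replacing $\beta$ with

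$$\beta'_j=w_j-\sum_iE^+_{ij}w_i>0.$$

Let $x\in V'$, and suppose that $\mu=\max_jx_j/w_j$ exceeds $1$. For a maximizing $j$,

$$\mu w_j\le C'_j(x)\le w_j+(\mu-1)gw_j<\mu w_j,$$

a contradiction. Hence $0\le x\le w$ on $V'$, which gives $(1-g)w_j\le C'_j(x)\le w_j$.

By Lemma 1, $V'$ is normally equivalent to $V$. At a vertex, the positive slack in pair $j$ equals $C'_j(x)$. Dividing that pair of rows by $(1-g)w_j$ puts this slack in $[1,1/(1-g)]$. Now let $g\downarrow\gamma$. □

*Proof (of Corollary 1).* Combine Theorem 1(a), Lemma 4 and $\theta\le\ell\kappa$. If $\gamma=0$, choose $\kappa$ so close to $1$ that $1-1/(\kappa\theta)<1/(\ell\kappa)$. Each stage in the proof of Theorem 1 then needs only one phase. □

For an example, perturb a Klee–Minty cube slightly so that all off-diagonal entries of $E$ become nonzero. The resulting cube $V$ has $h(V)=2^\ell-1$ and gain below $1/2$. It is not a nontrivial deformed product, since that would force $E_{ij}=0$ for every base coordinate $j$ and fibre coordinate $i$. The theorem of [BV10] charges $2^\ell-1$ phases for this fibre, whereas Corollary 1 charges $O(\ell^2\log\ell)$.

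### 4.3 General cubes

**Theorem 2.** *Let $n\ge2$ and $d=27n+20$. There are a combinatorial $d$-cube, a generic objective and a starting vertex such that every run of AFFINE has at least $2^n$ phases, whatever choices are made in step 2. The instance can be chosen to satisfy either one of the following.*

*(a) The cube has $\kappa\le2^{O(n)}$, and the data are rational of bit size $\mathrm{poly}(n)$.*

*(b) For a prescribed $\delta\in(0,1)$, the cube has gain at most $1+\delta$, and the data are rational of bit size $\mathrm{poly}(n,\log(1/\delta))$.*

Part (a) rules out a bound of the form $\mathrm{poly}(d)\,\kappa^{o(1)}$ in Theorem 1(a). Part (b) shows that the threshold in Corollary 1 cannot be raised.

**Signals.** Call the coordinates of a cube (1) *nodes*. Identify a vertex with the set $U$ of nodes whose upper inequality is active. These nodes are *on*, and the others are *off*. Since $U$ is a vertex, $I-E_{UU}$ is invertible. So the system

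$$r=c+Ey,\qquad y_j=r_j\ \ (j\in U),\qquad y_j=0\ \ (j\notin U)\tag{3}$$

has a unique solution. We call $r_i$ the *signal* of node $i$, and say that $i$ *reads* $j$ if $E_{ij}\ne0$. Substituting $c=r-Ey$ gives

$$c\cdot x=\text{const}+\sum_{i\notin U}r_ix_i-\sum_{j\in U}r_j\bigl(C_j(x)-x_j\bigr).$$

Thus the improving edges at $U$ belong to the off nodes with positive signal and the on nodes with negative signal. Let $W$ be the set of these *switching* nodes.

Call $W$ *independent* if the following holds: when the equations for $y_j$, $j\in W$, are removed from (3) and these $y_j$ are left free, each $r_i$ with $i\in W$ is a function of $y_i$ alone.

**Lemma 5.** *If all signals at $U$ are nonzero and $W$ is nonempty and independent, then every phase from $U$ ends at $U\triangle W$.*

*Proof.* Put $J=U\setminus W$. Eliminating $y_J$ gives $r_W=\text{const}+\hat Ey_W$, where

$$\hat E=E_{WW}+E_{WJ}(I-E_{JJ})^{-1}E_{JW}.$$

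So independence means that $\hat E$ is diagonal.

The phase stays in the face where $x_j=C_j(x)$ for $j\in J$ and $x_j=0$ for $j\notin U\cup W$. On this face, eliminating $x_J$ gives $C_W(x)=\text{const}+\hat E^{\mathsf T}x_W$. The facets of the face come from the pairs in $W$, and pair $i$ now involves only $x_i$. The face is therefore a box in the coordinates $x_W$.

Inductively, $H$ has one member from each pair. The ray of an index $t\in T$ is then parallel to an axis of the box and points towards the partner of $t$. An entering inequality must be such a partner, and that $t$ is the only eligible index. After $|W|$ iterations all the partners are active. □

**The construction.** We specify $c$ and $E$ by writing each $r_i$ as an affine function of $y$.

A *gate* $g$ with *input* $\psi$ consists of two nodes $g',g''$ with

$$r_{g'}=3\psi-1,\qquad r_{g''}=3\psi-2.$$

In formulas, the symbol $g$ stands for $y_{g'}-y_{g''}$. This equals $1$ if both nodes are on and $0$ if both are off, *whatever the value of $\psi$*. Both signals are positive if $\psi\ge1$ and negative if $\psi\le0$.

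For $0\le k<n$ and $0\le s\le9$ we use the following $G=8n+10$ gates.

| gate | input | purpose |
|---|---|---|
| $B_k^0$ | $y_{h_k}/K_k+2R_k$ | bit $k$ |
| $B_k^j$, $1\le j\le5$ | $B_k^{j-1}$ | delayed copies |
| $R_k$ | $\sum_{i>k}(B_i^0-B_i^3)$ | resets bit $k$ |
| $A_k$ | $1-\sum_{i<k}(2-B_i^0-B_i^5)$ | all lower bits are set |
| $q_5$ | $\sum_i(B_i^0-B_i^2)$ | starts a pulse |
| $q_s$, $s\ne5$ | $q_{(s-1)\bmod10}$ | carries the pulse |

For each $k$ there are also a *hub* node $h_k$ and ten *leaf* nodes $e_{k,s}$. Put

$$u_{k,s}=\begin{cases}1-q_s+A_k-\eta&(s\le5),\\ 1-q_s-\eta&(s\ge6),\end{cases}$$

and define

$$r_{e_{k,s}}=u_{k,s}+\frac{1-\varepsilon}{10}\,y_{h_k},\qquad
r_{h_k}=\varepsilon\bigl(K_k-(K_k+1)R_k\bigr)+\sum_{s=0}^9\bigl(y_{e_{k,s}}-u_{k,s}\bigr).\tag{4}$$

There are $2G+11n=d$ nodes in total.

Informally, a hub stores a bit by closing a loop through its leaves, which amplifies its signal from $\varepsilon K_k$ to $K_k$. The pulse prevents this by always keeping some leaf one step behind, until $A_k$ suspends the distraction. Each newly set bit clears the lower bits and launches the next pulse.

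To fix the constants, give the gates ranks $1,\dots,G$ in this order:

$$A_0,\dots,A_{n-1};\qquad q_4,q_3,q_2,q_1,q_0,q_9,\dots,q_5;\qquad B_k^5,\dots,B_k^0,R_k\ \text{ for }k=0,\dots,n-1.$$

Among the gates, each reads only gates of higher rank. Let $D\ge d$ be an integer. Both nodes of a gate $g$ get $\beta_g=D\cdot1000^{\operatorname{rank}g}$. Hubs and leaves get $\beta=1$. Finally, set

$$K_k=\beta_{B_k^0},\qquad\varepsilon=\frac1{D\cdot1000^G},\qquad\eta=\frac{\varepsilon}{20}.$$

Note that $\varepsilon K_k\le1/1000$.

**Lemma 6.** *With these data, (1) is a combinatorial cube, and $1\le C_j\le28/\varepsilon$ on it for all $j$.*

*Proof.* First consider a feasible $x$ with $x_i\le2\beta_i$ at all gate nodes. Fix $k$, and abbreviate $h=h_k$ and $e_s=e_{k,s}$. Then

$$C_{e_s}=1+x_h,\qquad1\le C_h\le13+\frac{1-\varepsilon}{10}\sum_sx_{e_s},$$

because the two nodes of $B_k^0$ contribute at most $12$ to $C_h$. Put $\xi_s=1+x_h-x_{e_s}\ge0$. From $x_h\le C_h$ we obtain

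$$\varepsilon x_h+\frac{1-\varepsilon}{10}\sum_s\xi_s\le14.$$

Hence $x_h\le14/\varepsilon$ and $|x_{e_s}-x_h|\le280$.

Now let $j$ be a node of a gate $g$. There are three kinds of contribution to $C_j-\beta_g$.

- Gates of lower rank read $j$ with coefficients of absolute value at most $6$. They contribute at most $24\beta_g/999\le25\beta_g/1000$ in absolute value.
- Each $u_{k,s}$ occurs with opposite signs in the signals of a leaf and its hub. If it contains $g$, it contributes $\pm(x_{e_{k,s}}-x_{h_k})$. These terms total at most $280d\le280\beta_g/1000$ in absolute value.
- If $g=R_k$, the hub contributes a term of absolute value $\varepsilon(K_k+1)x_{h_k}\le28K_k=28\beta_g/1000$.

So $\beta_g/2<C_j<3\beta_g/2$, and in particular $x_j<2\beta_j$.

If some feasible point violated our assumption, the segment joining it to the origin would contain a feasible point satisfying the assumption with equality at some gate node. We have just excluded this. The estimates therefore hold on the whole feasible set, and Lemma 1 applies. □

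**The schedule.** For $0\le N\le2^n-2$, let $N_k$ be bit $k$ of $N$ and let $\nu(N)$ be the position of its lowest zero bit. Write $N^+=N+1$, and let $N^\vee$ be the bitwise OR of $N$ and $N^+$.

For time $t=10N+\tau$ with $0\le\tau\le9$, we prescribe states as follows. The two nodes of a gate always share a state. The hub $h_k$ and the gate $B_k^0$ take bit $k$ of the entry in this table.

| $\tau$ | 0 | 1 | 2, 3 | 4, 5, 6 | 7, 8, 9 |
|---|---|---|---|---|---|
| $h_k$ | $N$ | $N^\vee$ | $N^\vee$ | $N^+$ | $N^+$ |
| $B_k^0$ | $N$ | $N$ | $N^\vee$ | $N^\vee$ | $N^+$ |

The remaining states are these.

- $B_k^j$ has the state that $B_k^0$ had at time $t-j$.
- $R_k$ is on iff $k<\nu(N)$ and $\tau\in\{3,4,5\}$.
- During $10N-2\le t\le10N+7$, the gate $A_k$ is on iff $k\le\nu(N)$.
- $q_s$ is on iff $t\equiv s-2$ or $s-1\pmod{10}$.
- Call $10N+s$ a *guard time* for $k$ if either $s\le5$, $k>\nu(N)$ and $N_k=0$, or $s\ge6$ and $N^+_k=0$. For each such guard time, the leaf $e_{k,s}$ is off at times $10N+s-1$ and $10N+s$. Otherwise it is on.

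This defines a vertex $U_t$ for $10\le t\le t^*:=10(2^n-2)$.

By the table, if $t_0$ is a guard time for $k$, then $h_k$ is off from $t_0-2$ to $t_0+1$. Consequently:

$$\text{if }h_k\text{ is on at time }t\text{ or }t+1,\text{ then all its leaves are on at both times.}\tag{5}$$

**Lemma 7.** *For $10\le t<t^*$, all signals at $U_t$ are nonzero, and the nodes with positive signal are exactly those of $U_{t+1}$.*

*Proof.* Write $t=10N+\tau$ and $\nu=\nu(N)$. Each gate symbol equals its state. So $u_{k,s}$ is either $-\eta$ or at least $1-\eta$. By (4) and (5),

$$r_{h_k}=\begin{cases}K_k-(K_k+1)R_k&\text{if }h_k\text{ is on},\\ \varepsilon\bigl(K_k-(K_k+1)R_k\bigr)-\sum_{s:\,e_{k,s}\text{ off}}u_{k,s}&\text{if }h_k\text{ is off}.\end{cases}\tag{6}$$

*Gates.* By (6), the input of $B_k^0$ is at least $1$ if $h_k$ or $R_k$ is on, and is $0$ otherwise. This OR equals bit $k$ of $N$ at $\tau=0$, of $N^\vee$ at $\tau=1,\dots,5$, and of $N^+$ at $\tau=6,\dots,9$. These are the next states of $B_k^0$.

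The vector $B^0$ gains bit $\nu$ at $\tau=2$ and loses the lower bits at $\tau=7$. So the input of $R_k$ is $1$ when $k<\nu$ and $\tau\in\{2,3,4\}$, and is at most $0$ otherwise. Likewise, the input of $q_5$ is $1$ at $\tau\in\{2,3\}$ and at most $0$ otherwise.

The bitwise AND of $B^0$ and $B^5$ is $N$ for $\tau\le6$ and $N^+$ for $\tau\ge7$. This gives the next state of $A_k$. All other gates are unit delays, in agreement with the schedule.

*Hubs.* An on hub has signal $K_k$ unless $R_k$ is on, in which case its signal is $-1$. The latter happens exactly when $\tau=3$ and $k<\nu$, as required.

For an off hub the table leaves three cases.

- If $\tau=0$ and $k=\nu$, all leaves are on by (5), and the signal is $\varepsilon K_k>0$.
- If $\tau\in\{4,5\}$ and $k<\nu$, then $R_k$ is on, and the signal is at most $-\varepsilon+10\eta<0$.
- Otherwise $t$ is a guard time for $k$. Then $e_{k,\tau}$ and $q_\tau$ are both off, and the signal is at most $\varepsilon K_k-(1-\eta)+9\eta<0$.

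*Leaves.* Suppose $h_k$ is on. If $R_k$ is off, each leaf signal is at least $-\eta+(1-\varepsilon)K_k/10>0$. If $R_k$ is on, then $\tau=3$ and $k<\nu$, so $A_k$ is on and $q_6,\dots,q_9$ are off. Each leaf signal is then at least $1-\eta-1/10>0$.

If $h_k$ is off, the signal of $e_{k,s}$ is $u_{k,s}\ne0$. So this leaf has a negative signal exactly when $h_k$ is off, $q_s$ is on, and either $s\ge6$ or $A_k$ is off.

The gate $q_s$ is on exactly when $t\in\{10M+s-2,\,10M+s-1\}$ for some $M$. At those times, if $s\ge6$, the hub is off iff $M^+_k=0$. If $s\le5$, then $A_k$ is off iff $k>\nu(M)$, and in that case the hub has state $M_k$. In both cases the signal is negative iff $10M+s$ is a guard time for $k$. This is the prescribed next state. □

**Lemma 8.** *For $10\le t<t^*$, the switching set $W=U_t\triangle U_{t+1}$ at $U_t$ is independent.*

*Proof.* A node can belong to $W$ only if $t+1$ has one of the following residues modulo $10$.

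| $B_k^j$ | $R_k$ | $A_k$ | $q_s$ | $h_k$ | $e_{k,s}$ |
|---|---|---|---|---|---|
| $2+j,\ 7+j$ | $3,\ 6$ | $8$ | $s-2,\ s$ | $1,\ 4$ | $s-1,\ s+1$ |

Leave $y_W$ free. The symbol of a gate that is not switching is still constant.

Comparing this table with the list of inputs shows that no gate switches together with a gate it reads. So a switching gate other than $B_k^0$ has constant signals. If $B_k^0$ switches, then neither $h_k$ nor $R_k$ does. By (4) and (5), $y_{h_k}$ is then the constant $0$ or $K_k-(K_k+1)R_k$. So $B_k^0$ also has constant signals.

Suppose $e_{k,s}$ switches. By (5), its hub is off and is not switching. The gate $q_s$ is not switching. If $s\le5$, then $s\pm1\not\equiv8$, so $A_k$ is not switching either. The signal of the leaf is therefore constant.

Suppose $h_k$ switches. Then $R_k$ does not, and by (5) all its leaves are on and are not switching. The terms $u_{k,s}$ cancel in (4), leaving $r_{h_k}=\text{const}+(1-\varepsilon)y_{h_k}$. □

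*Proof (of Theorem 2).* Consecutive vertices $U_t$ differ, since the pulse moves at every step. By Lemmas 5–8, every run from $U_{10}$ visits $U_{11},\dots,U_{t^*}$ in order. This takes $10(2^n-3)\ge2^n$ phases.

The signs in Lemma 7 are strict, and the matrices $\hat E$ do not involve $c$. So we can make $c$ generic, without changing this path, by the standard perturbation $c+(\zeta,\zeta^2,\dots,\zeta^d)$. Here $\zeta>0$ can be taken of polynomial bit size.

For (a), take $D=d$. Lemma 6 gives $\kappa\le28/\varepsilon=2^{O(n)}$.

For (b), take $D=\lceil60(12d)^d/\delta\rceil$. Put $w_i=10$ at hubs, $w_i=1$ at leaves, and $w_i=\delta(12d)^{-\operatorname{rank}g}$ at the nodes of a gate $g$. All entries of $|E|$ are at most $6$. At a gate node,

$$(|E|w)_i\le w_i/2+30/D\le w_i.$$

At a hub or leaf, $(|E|w)_i\le w_i+\delta/2$. Thus $|E|w\le(1+\delta)w$ with $w>0$, and the spectral radius of $|E|$ is at most $1+\delta$. □

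## 5 Discussion

On cubes, triangular structure is only the extreme case of what makes AFFINE efficient. With the partner rule, the coordinates may all deform one another, provided that the gain stays an inverse polynomial below $1$. Once gains above $1$ are allowed, no choice of subroutine or drop rule gives a polynomial bound.

In Lemma 5, the vertex $U\triangle W$ is both the antipode and the optimum of the improving face. So the instances of Theorem 2 also defeat an algorithm that optimizes exactly over that face in every phase. Any polynomial variant of the approach must sometimes stop short of that optimum or leave that face.

Several questions remain open. We do not know whether the dependence on $1/(1-\gamma)$ in Corollary 1 is necessary, or whether the corollary holds for arbitrary drop rules. We also do not know whether another rule removes $\chi(B)$ from Theorem 1(b). The question of [BV10] about random polytopes is not addressed by our worst-case construction.
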